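\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\bfb}{{\mathbf b}}
\newcommand{\bfc}{{\mathbf c}}
\newcommand{\bfe}{{\mathbf e}}
\newcommand{\bfj}{{\mathbf j}}
\newcommand{\bfw}{{\mathbf w}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfy}{{\mathbf y}}
\newcommand{\bfH}{{\mathbf H}}
\newcommand{\bfJ}{{\mathbf J}}
\newcommand{\bfun}{{\mathbf 1}}
\newcommand{\bfeta}{{\boldsymbol\eta}}
\newcommand{\bfXi}{{\boldsymbol\Xi}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\curE}{{\mathcal E}}
\newcommand{\curF}{{\mathcal F}}
\newcommand{\curJ}{{\mathcal J}}
\newcommand{\curL}{{\mathcal L}}
\newcommand{\curP}{{\mathcal P}}
\newcommand{\eDM}{\varepsilon_{\mathrm{DM}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}
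\newdefinition{hypothesis}{Hypothesis}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The Cost of Sampling in Probabilistic Learning on Manifolds: a Sequential Generator and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probabilistic learning on manifolds (PLoM) of Soize and Ghanem associates with $N$ points of $\RR^\nu$ and $m$ diffusion-maps vectors a mixture of $N^N$ Gaussian measures. It avoids enumerating this mixture by solving an ergodic It\^o equation. This paper examines how much can be saved by that method or by any other. A generator is first constructed whose cost, at fixed accuracy in total variation, is $N^{m\log(eN/m)+O(1)}$ for every dataset. When the points are at least $8\sqrt{\log N}$ bandwidths apart, exact realizations are obtained at expected cost $N^{2m+O(1)}$. It is then proven, under the randomized Exponential Time Hypothesis, that the latter exponent is optimal in the worst case up to a constant factor, when $m=\nu+1=N^{\alpha+o(1)}$ with $0<\alpha<1$ fixed. More precisely, for some $c>0$ depending on $\alpha$, no algorithm of cost $N^{cm}$ can guarantee a total-variation error of at most $1-N^{-cm}$, or estimate the learned variances within a factor $m^c$. The hard datasets are exactly normalized, are used with the Silverman bandwidth, and are represented without error by their diffusion-maps basis for every smoothing parameter that satisfies the spectral-gap criterion of the method.
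\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper gives upper and lower bounds on the cost of generating a learned dataset in the \textit{probabilistic learning on manifolds} (PLoM). The method was introduced by Soize and Ghanem in \cite{SG16} and analyzed by them in \cite{SG20}. It has since been given a partition into independent groups and an explicit rule for its hyperparameters \cite{SG22}, a transient anisotropic kernel \cite{SG24}, and a formulation based on double diffusion maps \cite{GEKG}.

From $N$ points of $\RR^\nu$, the PLoM constructs a random matrix $[\bfH_m^N]$ whose columns are the learned points and whose rows lie in the span of $m$ diffusion-maps vectors. Two descriptions of its probability measure are established in \cite[Section~6.3]{SG20}. It is a marginal of the invariant measure of a reduced-order It\^o stochastic differential equation (ISDE), and it is a mixture of $N^N$ Gaussian measures. The authors conclude that the ISDE is an effective generator and that the mixture is too large to be used. The same $N^N$ terms prevent them from evaluating the quantity $r(m)$ on which their concentration theorem depends \cite[Sections~7 and~8]{SG20}. However, the convergence of the ISDE is only asymptotic. To our knowledge, no bound in terms of $N$, $\nu$, and $m$ has been published for the cost of generating $[\bfH_m^N]$ to a prescribed accuracy, other than what brute force provides.

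\subsection{Objective and relation to earlier work}

The objective is to determine how far the exponent in $N^N$ can be lowered. We show that it can be brought down to $2m+O(1)$ when the points are well separated, and to $O(m\log N)$ in general. Under a standard hypothesis of complexity theory, it cannot be brought down to $o(m)$, even for separated points.

The generator has the form of Klein's sequential sampler for lattices \cite{Klein}, corrected by an independent Metropolis step as in Wang and Ling \cite{WL}. What is new is the bound on its weights for an arbitrary set of points. This bound uses the presence of the constant vector in the diffusion-maps basis, and a logarithmic estimate of the type known for online leverage scores \cite{CMP}. The closest general sampler is that of Koehler, Lee, and Risteski \cite{KLR} for Ising models of approximately low rank, whose exponent is proportional to the rank. The corresponding rank is here $\nu m$, while our exponent does not involve $\nu$.

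Hardness results for Ising models are given in \cite{JKR,KLR}. They rely on a free choice of the interaction matrix and of its strength. The PLoM leaves no such choice. A single normalized dataset determines both the states and the interaction, the latter through an eigenvalue problem, and the Silverman rule fixes the temperature. In addition, $N$ components of maximal weight are always known, so that the difficulty cannot come from finding one. We construct datasets, drawn from the root system $D_n$, whose diffusion-maps basis is known exactly and whose dominant components are described by the endomorphisms of a graph. We then adapt the reduction of Cygan et al.\ \cite{Cygan} for graph homomorphisms, so that almost all of these endomorphisms reveal the solution of a coloring problem whenever there is one.

\subsection{Organization of the paper and main results}

Section~\ref{sec:2} recalls the probability measure of the PLoM. In Section~\ref{sec:3}, the sequential generator is constructed, and the first main result, Theorem~\ref{th:upper}, bounds its cost. Section~\ref{sec:4} associates a dataset with a regular graph, and Proposition~\ref{prop:basis} identifies its diffusion-maps basis. Section~\ref{sec:5} describes the resulting probability measure (Proposition~\ref{prop:structure}), and Section~\ref{sec:6} constructs the graphs (Proposition~\ref{prop:graphs}). Section~\ref{sec:7} contains the second main result, Theorem~\ref{th:lower}. For $m=\nu+1=N^{\alpha+o(1)}$ with $0<\alpha<1$, and under the randomized Exponential Time Hypothesis, it gives a worst-case lower bound $N^{cm}$ both for generating $[\bfH_m^N]$ and for estimating the learned variances. Section~\ref{sec:8} concludes and states what remains open.

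\section*{Notations}

\noindent
$\bfx$, $[x]$: a vector and a matrix.\\
$\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$: Euclidean or Frobenius norm, and inner product.\\
$\bfe^u$, $\bfun$: a coordinate vector, and the vector whose entries are all $1$.\\
$E$, $\curP$, $\log$: expectation, probability, and natural logarithm.\\
$|A|$: cardinality of a set, or number of vertices of a simple graph.\\
$\hom(A,B)$: number of homomorphisms from graph $A$ to graph $B$, that is, of maps of the vertices that send edges to edges.\\
The total-variation distance is normalized to lie in $[0,1]$.

\section{Probability measure of the PLoM and its Gaussian representation}
\label{sec:2}

The dataset is a $(\nu\times N)$ matrix $[\eta_d]=[\bfeta_d^1\ldots\bfeta_d^N]$ with $N\geq3$ distinct columns. As it is after the principal component analysis of \cite{SG20}, it is assumed to be \textit{normalized}:
\[
[\eta_d]\,\bfun=0\,,\qquad [\eta_d]\,[\eta_d]^T=(N-1)\,[I_\nu]\,.
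\]
The Silverman bandwidth and its modification are
\[
s=\Big(\frac{4}{N(\nu+2)}\Big)^{1/(\nu+4)},\qquad
\widehat s=\frac{s}{\sqrt{s^2+(N-1)/N}}\,.
\]
They satisfy $s\leq1$, $\widehat s\leq1$, and $1/2\leq\widehat s^2/s^2\leq3/2$.

For $\eDM>0$, the transition matrix is obtained by normalizing the rows of the matrix with entries $\exp\{-\Vert\bfeta_d^i-\bfeta_d^j\Vert^2/(4\eDM)\}$. Its eigenvalues are $1=\lambda_1>\lambda_2\geq\ldots\geq\lambda_N>0$. Let $\curE_m$ be the span of its first $m$ right eigenvectors, and let $[G_m]$ be the orthogonal projector of $\RR^N$ onto $\curE_m$. Note that $\bfun\in\curE_m$. The spectral-gap criterion of \cite[Section~5.2]{SG20}, in the form given in \cite[Section~2.3.3]{SG22}, requires
\begin{equation}\label{eq:gap}
m=\nu+1\,,\qquad \lambda_{m+1}\leq\lambda_2/10\,.
\end{equation}
The rule of \cite{SG22} selects the smallest $\eDM$ for which this gap follows a plateau $\lambda_2\simeq\ldots\simeq\lambda_m$. Our upper bound holds for all $m$ and $\eDM$. Our lower bound holds for every $\eDM$ that satisfies equation~\eqref{eq:gap}.

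\begin{definition}[\textbf{Random matrix} ${\relax[\bfH_m^N]}$]
On the space of the matrices $[\eta]=[\bfeta^1\ldots\bfeta^N]$ whose $\nu$ rows belong to $\curE_m$, the random matrix $[\bfH_m^N]$ has a density proportional to
\[
\prod_{\ell=1}^N\,\sum_{j=1}^N\exp\Big\{-\frac{1}{2\widehat s^2}\Big\Vert\frac{\widehat s}{s}\,\bfeta_d^j-\bfeta^\ell\Big\Vert^2\Big\}\,.
\]
\end{definition}

For $\bfj\in\curJ=\{1,\ldots,N\}^N$, let $[\eta_d(\bfj)]=[\bfeta_d^{j_1}\ldots\bfeta_d^{j_N}]$, and put
\[
a_\bfj=\Vert[\eta_d(\bfj)]\,([I_N]-[G_m])\Vert^2,\qquad
Z=\sum_{\bfj\in\curJ}e^{-a_\bfj/(2s^2)},\qquad
p_\bfj=\frac{e^{-a_\bfj/(2s^2)}}{Z}\,.
\]
Expanding the product and applying the Pythagorean theorem gives the Gaussian representation of \cite[Section~6.3]{SG20}. In distribution,
\begin{equation}\label{eq:rep}
[\bfH_m^N]=\frac{\widehat s}{s}\,[\eta_d(\bfJ)]\,[G_m]+\widehat s\,[\bfXi]\,[G_m]\,,
\end{equation}
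where $\bfJ$ has distribution $\{p_\bfj\}$ and $[\bfXi]$ is an independent matrix of independent standard Gaussian entries. The $N$ constant multi-indices have $a_\bfj=0$, so that $Z\geq N$.

\section{Construction of a sequential generator and analysis of its cost}
\label{sec:3}

By equation~\eqref{eq:rep}, it suffices to generate $\bfJ$. The only properties of $\curE_m$ used in this section are $\dim\curE_m=m$ and $\bfun\in\curE_m$.

\begin{lemma}[\textbf{Triangular form of} $a_\bfj$]\label{lem:tri}
With $N^{O(1)}$ operations, one can renumber the points and compute $\beta_1,\ldots,\beta_N$ in $[0,1]$ such that $\beta_\ell\geq1-m/\ell$ and
\begin{equation}\label{eq:tri}
a_\bfj=\sum_{\ell=1}^N\beta_\ell\,\Vert\bfeta_d^{j_\ell}-\bfx^\ell\Vert^2\qquad\text{for all }\bfj\in\curJ\,,
\end{equation}
where $\bfx^\ell$ is an explicit linear combination of $\bfeta_d^{j_1},\ldots,\bfeta_d^{j_{\ell-1}}$.
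\end{lemma}

\begin{proof}
The numbers are assigned in the order $\ell=N,\ldots,1$. Let $V_\ell$ be the space of the vectors of $\curE_m^\perp$ that are supported on the $\ell$ indices not yet numbered. Its dimension is at least $\ell-m$. The orthogonal projector onto $V_\ell$ therefore has a diagonal entry $\beta_\ell\geq1-m/\ell$ at one of these indices, which receives the number $\ell$.

Let $\bfw^\ell$ be the projection of $\bfe^\ell$ onto $V_\ell$. Then $\Vert\bfw^\ell\Vert^2=w_\ell^\ell=\beta_\ell$, and $V_{\ell-1}$ is the orthogonal complement of $\bfw^\ell$ in $V_\ell$. The nonzero vectors $\bfw^\ell$ thus form an orthogonal basis of $\curE_m^\perp$, and $a_\bfj=\sum_{\beta_\ell>0}\Vert[\eta_d(\bfj)]\,\bfw^\ell\Vert^2/\beta_\ell$. This is equation~\eqref{eq:tri}, with $\bfx^\ell=-\beta_\ell^{-1}\sum_{i<\ell}w_i^\ell\,\bfeta_d^{j_i}$ if $\beta_\ell>0$ and $\bfx^\ell=0$ otherwise.
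\end{proof}

\begin{definition}[\textbf{Function} $F$ \textbf{and separated datasets}]
For $0\leq\beta\leq1$, let
\[
F(\beta,\bfx)=\sum_{j=1}^N e^{-\beta\Vert\bfeta_d^j-\bfx\Vert^2/(2s^2)},\qquad
F(\beta)=\sup_{\bfx\in\RR^\nu}F(\beta,\bfx)\,,
\]
and let $\zeta=\log\{F(1/2)/F(1)\}$. The dataset is separated if $\Vert\bfeta_d^i-\bfeta_d^j\Vert\geq8s\sqrt{\log N}$ for all $i\neq j$.
\end{definition}

In a separated dataset, at most one point lies at distance less than $4s\sqrt{\log N}$ from a given $\bfx$. Consequently,
\begin{equation}\label{eq:sep}
F(\beta)\leq1+1/N\qquad\text{for }\beta\geq1/4\,,
\end{equation}
and in particular $\zeta\leq1/N$.

\begin{definition}[\textbf{Sequential generator}]\label{def:gen}
A proposal $\bfj$ is drawn one index at a time. Given $j_1,\ldots,j_{\ell-1}$, index $j_\ell$ takes the value $j$ with probability
$e^{-\beta_\ell\Vert\bfeta_d^j-\bfx^\ell\Vert^2/(2s^2)}/F(\beta_\ell,\bfx^\ell)$.
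The weight of the proposal is $W_\bfj=\prod_\ell F(\beta_\ell,\bfx^\ell)$. The generator is the Markov chain on $\curJ$ that, from $\bfj$, moves to an independent proposal $\bfj'$ with probability $\min(1,W_{\bfj'}/W_\bfj)$ and otherwise stays at $\bfj$. One step costs $O(\nu N^2)$ operations.
\end{definition}

\begin{theorem}[\textbf{Upper bound on the cost}]\label{th:upper}
(i) For every dataset, every $m$, and every initial state, the distribution of the generator after $t$ steps is within total-variation distance $e^{-t/R}$ of $\{p_\bfj\}$, where
\[
R=\min\big\{N^{m\log(eN/m)},\;N^{2m(1+\zeta)}\big\}\,.
\]
(ii) For a separated dataset, an exact realization of $[\bfH_m^N]$ is obtained from an expected number of at most $N^{2m}$ proposals.
\end{theorem}

\begin{proof}
(i) Let $q_\bfj$ be the probability of proposing $\bfj$. Equation~\eqref{eq:tri} gives
\begin{equation}\label{eq:weights}
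e^{-a_\bfj/(2s^2)}=q_\bfj\,W_\bfj\,,\qquad W_\bfj\leq\prod_{\ell=1}^N F(\beta_\ell)\,.
\end{equation}
Since $\bfun\in\curE_m$, we have $a_\bfj\leq\sum_\ell\Vert\bfeta_d^{j_\ell}-\bfx\Vert^2$ for every $\bfx\in\RR^\nu$. Summing over $\bfj$ yields $Z\geq F(1,\bfx)^N$, and hence $Z\geq F(1)^N$. Therefore
\begin{equation}\label{eq:ratio}
\log\frac{p_\bfj}{q_\bfj}\leq\sum_{\ell=1}^N\log\frac{F(\beta_\ell)}{F(1)}\,.
\end{equation}

The function $\log F$ is convex, as a supremum of convex functions, with $F(0)=N$ and $F(1)\geq1$. Term $\ell$ of equation~\eqref{eq:ratio} is thus at most $(1-\beta_\ell)\log N$. Since $\sum_\ell\min(1,m/\ell)\leq m\log(eN/m)$, we obtain $p_\bfj/q_\bfj\leq N^{m\log(eN/m)}$.

For $\ell>2m$ we have $\beta_\ell\geq1/2$, and convexity on $[1/2,1]$ bounds term $\ell$ by $2(1-\beta_\ell)\zeta\leq2\zeta m/\ell$. These terms add up to at most $2\zeta m\log N$, and the others to at most $2m\log N$. Thus $p_\bfj\leq R\,q_\bfj$ for all $\bfj$.

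The transition probability from $\bfj$ to $\bfj'$ is at least $\min(q_{\bfj'},\,p_{\bfj'}q_\bfj/p_\bfj)\geq p_{\bfj'}/R$, and $\{p_\bfj\}$ is invariant. Doeblin's coupling then bounds the distance by $(1-1/R)^t$.

(ii) Equation~\eqref{eq:sep} gives $W_\bfj\leq N^{2m}(1+1/N)^N\leq eN^{2m}$. Accept each proposal with probability $W_\bfj/(eN^{2m})$. By equation~\eqref{eq:weights}, the first accepted proposal has distribution $\{p_\bfj\}$, and the acceptance rate is $Z/(eN^{2m})\geq N^{-2m}$.
\end{proof}

\begin{corollary}[\textbf{Tail of} $a_\bfJ$]\label{cor:tail}
For a separated dataset and all $a\geq0$, we have $\curP\{a_\bfJ\geq a\}\leq N^{2m}e^{-a/(4s^2)}$.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:weights} with $\beta_\ell/2$ in place of $\beta_\ell$, followed by equation~\eqref{eq:sep}, gives $\sum_\bfj e^{-a_\bfj/(4s^2)}\leq eN^{2m}$. If $a_\bfj\geq a$, then $p_\bfj\leq e^{-a/(4s^2)}e^{-a_\bfj/(4s^2)}/Z$. Finally, $Z\geq N\geq e$.
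\end{proof}

\begin{remark}[\textbf{Scope of Theorem~\ref{th:upper}}]
The quantities $d_N^2(m)$ and $r(m)$ of \cite[Section~7]{SG20} are expectations of explicit functions of $\bfJ$ that are bounded by $N^{O(1)}$. They can therefore be estimated with a guaranteed accuracy from $N^{O(1)}$ runs. The guarantee is not a practical one. For the example of \cite{SG20}, where $N=200$ and $m=10$, it replaces $N^N>10^{460}$ by $R<10^{92}$. The following sections explain why an exponential dependence on $m$ remains.
\end{remark}

\section{Root dataset of a regular graph and its diffusion-maps basis}
\label{sec:4}

In Sections~\ref{sec:4} and~\ref{sec:5}, an integer $k\geq1$ and a real number $0<\delta\leq1/2$ are fixed. The graph $\Gamma$ has $n$ vertices and is regular of degree $\Delta=n^{\delta+o(1)}$. All statements are made for $n$ sufficiently large.

\begin{definition}[\textbf{Root dataset of} $\Gamma$]\label{def:root}
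Let
\[
X=\{\pm\bfe^u\pm\bfe^v:\ uv\text{ is an edge of }\Gamma\}\subset\RR^n,\qquad
Y=\{\pm\bfe^1,\ldots,\pm\bfe^\Delta\}^k\subset\RR^{k\Delta}.
\]
The root dataset consists of the points $(\sigma\bfx,\sigma'\bfy)$ with $(\bfx,\bfy)\in X\times Y$, where
\[
N=n(2\Delta)^{k+1},\quad\nu=n+k\Delta,\quad
\sigma^2=\frac{N-1}{N}\,\frac n2,\quad\sigma'^2=\frac{N-1}{N}\,\Delta\,.
\]
\end{definition}

The set $X$ is the subset of the root system $D_n$ that is classically attached to $\Gamma$ \cite{Zas}. The factor $Y$ repeats each linear relation of $X$ many times while keeping the points distinct.

Under the uniform distribution on $X\times Y$, the coordinates are centered and uncorrelated, with variances $2/n$ on $X$ and $1/\Delta$ on $Y$. The dataset is therefore normalized. Its points have the same norm. Their squared distances are at least $\Delta$, so that the dataset is separated.

\begin{proposition}[\textbf{Diffusion-maps basis of a root dataset}]\label{prop:basis}
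Let $m=\nu+1$. Equation~\eqref{eq:gap} holds for all sufficiently large $\eDM$. Whenever it holds, we have $\lambda_m\geq0.9\,\lambda_2$, and $\curE_m$ is the space of the affine functions on $X\times Y$. In that case,
\begin{equation}\label{eq:G}
[G_m]=\frac{\bfun\bfun^T}{N}+\frac{[\eta_d]^T[\eta_d]}{N-1}\,,\qquad
[G_m]_{\ell\ell}=\frac mN\,,\qquad[\eta_d]\,[G_m]=[\eta_d]\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $t=\sigma^2/(2\eDM)$, $t'=\sigma'^2/(2\eDM)$, and $\theta=2t/n=t'/\Delta$. Put $S=\sinh t$, $D=\cosh t-1$, and $\tau=D/S=\tanh(t/2)$, and define $S'$, $D'$, $\tau'$ from $t'$ in the same way. Since the norms are equal, the transition matrix is the tensor product of the normalized kernel $e^{t\langle\bfx,\bfx'\rangle}$ on $X$ and of $k$ copies of the normalized kernel $e^{t'\langle\cdot,\cdot\rangle}$ on $\{\pm\bfe^1,\ldots,\pm\bfe^\Delta\}$.

(i) \textit{Spectra of the factors.} On each factor of $Y$, the linear functions have the eigenvalue $\mu'=S'/(\Delta+D')$. The even functions of zero mean have the eigenvalue $\tau'\mu'$.

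If $\bfx$ and $\bfx'$ in $X$ are supported on the edges $f$ and $f'$, then $e^{t\langle\bfx,\bfx'\rangle}=\prod_{u\in f\cap f'}(1+D+S\,x_ux'_u)$. Let $I$ be the empty set, a vertex, or an edge, and consider the functions $g(f)\prod_{u\in I}x_u$, where $g$ is defined on the edges containing $I$. These spaces span all the functions on $X$. Summing over the signs of $\bfx'$ shows that each space is invariant, and that the kernel acts on $g$ by the matrix $4S^{|I|}(1+D)^{|f\cap f'|-|I|}$. We drop the factor $4$ and write $[J]$ for a matrix of ones.

For $|I|=2$, the eigenvalue is $S^2$. For $I=\{u\}$, the matrix is $S([J]+D[I_\Delta])$. Its eigenvalues are $S(\Delta+D)$, for the function $x_u$, and $SD$. For $I$ empty, the matrix is $[J]+D[O]+D^2[I_{n\Delta/2}]$, where $[O]_{ff'}=|f\cap f'|$. The constant function has the eigenvalue $b=n\Delta/2+D(2\Delta+D)$. The other eigenvalues are $D(\xi+D)$, where $\xi\in[0,2\Delta]$ is an eigenvalue of $[O]$.

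After normalization, the $n$ functions $x_u$ thus have the eigenvalue $\mu=S(\Delta+D)/b$. The other nontrivial eigenvalues on $X$, divided by $\mu$, are
\begin{equation}\label{eq:others}
\frac{D}{\Delta+D}\leq\frac{S}{\Delta+D}\leq\min\Big(1,\frac S\Delta\Big)
\qquad\text{and}\qquad
\tau\,\frac{\xi+D}{\Delta+D}\leq2\tau\,.
\end{equation}

(ii) \textit{Lower bound on $\lambda_{m+1}$.} The nonzero eigenvalues of $[O]$ are those of $\Delta[I_n]$ plus the adjacency matrix of $\Gamma$. The squared eigenvalues of the adjacency matrix add up to $n\Delta$, so that at most $4n/\Delta$ of its eigenvalues are below $-\Delta/2$. Hence at least $n/2$ of the nontrivial values $\xi$ are at least $\Delta/2$. Together with $1$ and the $n$ copies of $\mu$, this gives more than $m$ eigenvalues that are at least $\tau\mu/2$. Therefore $\lambda_{m+1}\geq\tau\mu/2$.

(iii) \textit{Upper bound on $\lambda_2$.} We have
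\[
\frac1\mu\leq\frac{n}{2S}+\tau\,\frac{2\Delta+D}{\Delta+D}\,,\qquad
\frac{n}{2S}=\frac{t}{\theta S}\leq\frac{t'}{\theta S'}=\frac{\Delta}{S'}\leq\frac1{\mu'}\,.
\]
If $t'\leq1$, then $1/\mu'\geq\Delta/2$, and $1/\mu\leq1/\mu'+2$ gives $\mu'\leq1.1\,\mu$. If $t'>1$, then $t\geq n^{1/3}$, so that $1/\mu\leq1+o(1)$ and again $\mu'\leq1.1\,\mu$. By equation~\eqref{eq:others}, $\lambda_2\leq\mu\max(1.1,2\tau)$.

(iv) \textit{Conclusion.} By (ii) and (iii), equation~\eqref{eq:gap} implies $\tau\leq0.22$, and hence $t\leq1/2$. Then $\mu=(1+o(1))\,\theta S/t$ and $\mu'=(1+o(1))\,\theta$, with $1\leq S/t\leq1.05$ and $\theta\leq1/n$. The $\nu$ eigenvalues of the linear functions are thus within a factor $0.9$ of each other. The remaining nontrivial eigenvalues are those of equation~\eqref{eq:others}, the value $\tau'\mu'$, and the products of at least two nontrivial eigenvalues of the factors. All of them are at most $\mu/2$. This identifies $\curE_m$, and equation~\eqref{eq:G} follows from the normalization and the equality of the norms. When $\eDM\to+\infty$, the ratios of these remaining eigenvalues to $\mu$ tend to $0$, which proves the first assertion.
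\end{proof}

\section{Structure of the probability measure for a root dataset}
\label{sec:5}

In this section, equation~\eqref{eq:gap} holds, and every connected component of $\Gamma$ is assumed to contain a clique on five vertices.

\begin{definition}[\textbf{Signed endomorphisms}]
A signed endomorphism is a map from $X$ to $X$ that is the restriction of a linear map $\bfe^u\mapsto\pm\bfe^{\psi(u)}$, where $\psi$ is a homomorphism from $\Gamma$ to $\Gamma$ and the $n$ signs are arbitrary. There are $2^n\hom(\Gamma,\Gamma)$ of them.
\end{definition}

\begin{lemma}[\textbf{Rigidity of} $X$]\label{lem:rigid}
Suppose that $\phi:X\to X$ is, at every point, at distance less than $1/4$ from a given affine map. Then $\phi$ is constant or is a signed endomorphism.
\end{lemma}

\begin{proof}
(i) \textit{The map $\phi$ is affine.} If $\bfx^1+\bfx^2=\bfx^3+\bfx^4$ in $X$, then $\phi(\bfx^1)+\phi(\bfx^2)-\phi(\bfx^3)-\phi(\bfx^4)$ is an integer vector of norm less than $1$, and so it vanishes. It follows that $\bfb=\{\phi(\bfx)+\phi(-\bfx)\}/2$ does not depend on $\bfx$, and that
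\[
\bfc^u=\{\phi(\bfe^u+\bfe^v)+\phi(\bfe^u-\bfe^v)\}/2-\bfb
\]
does not depend on the neighbor $v$ of $u$. Adding the definitions of $\bfc^u$ and $\bfc^v$ gives $\phi(\bfe^u+\bfe^v)=\bfb+\bfc^u+\bfc^v$. The definitions of $\bfc^u$ and $\bfb$ then give $\phi(\pm\bfe^u\pm\bfe^v)=\bfb\pm\bfc^u\pm\bfc^v$ for all signs.

(ii) \textit{Orthogonality.} These four vectors have squared norm $2$. Hence, for each edge $uv$, the vectors $\bfb$, $\bfc^u$, $\bfc^v$ are pairwise orthogonal and their squared norms add up to $2$. Each component contains a triangle, so that $\Vert\bfc^u\Vert^2=1-\Vert\bfb\Vert^2/2$ for all $u$. Suppose that $\phi$ is not constant. Then no $\bfc^u$ vanishes. The five vectors $\bfc^u$ of a clique are orthogonal, and therefore
\begin{equation}\label{eq:four}
\text{they cannot all be supported on the same four coordinates.}
\end{equation}
Moreover, $\Vert\bfb\Vert^2=\langle\bfb+\bfc^u+\bfc^v,\bfb+\bfc^u-\bfc^v\rangle$ is an integer smaller than $2$. In the two remaining cases, we use the fact that orthogonal elements of $X$ have equal or disjoint supports.

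(iii) \textit{Case $\Vert\bfb\Vert=1$.} The vector $2\bfb$ is the sum of the orthogonal elements $\bfb\pm(\bfc^u+\bfc^v)$ of $X$. Thus $\bfb$ has four nonzero entries equal to $\pm1/2$, or is a signed coordinate vector. Every value of $\phi$ has inner product $1$ with $\bfb$. In the first case, all the values are then supported on the support of $\bfb$, which contradicts \eqref{eq:four}. In the second case, $\bfc^u+\bfc^v$ and $\bfc^u-\bfc^v$ are orthogonal signed coordinate vectors. Then $\bfc^u$ and $\bfc^v$ have the same support of size two, for every edge $uv$, which again contradicts \eqref{eq:four}.

(iv) \textit{Case $\bfb=0$.} The vectors $\bfc^u\pm\bfc^v$ are orthogonal elements of $X$. If their supports are equal, then $\bfc^u$ and $\bfc^v$ are signed coordinate vectors at the two ends of an edge. Otherwise, $\bfc^u$ and $\bfc^v$ have the same support of size four. The second alternative would propagate from edge to edge through a whole component, which contradicts \eqref{eq:four}. Hence $\phi$ is a signed endomorphism.
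\end{proof}

\begin{definition}[\textbf{Random map} $\Phi$ \textbf{and clean fibers}]
A multi-index $\bfj$ is identified with a pair of maps $\phi:X\times Y\to X$ and $\phi':X\times Y\to Y$. The first map of the pair $\bfJ$ is denoted by $\Phi$. Let $\overline\phi$ be the affine least-squares fit of $\phi$, and let
\[
\rho(\phi)=\sum_{(\bfx,\bfy)\in X\times Y}\Vert\phi(\bfx,\bfy)-\overline\phi(\bfx,\bfy)\Vert^2,\qquad\rho_0=(\log N)^2.
\]
A fiber $X\times\{\bfy\}$ is clean if $\Vert\phi-\overline\phi\Vert<1/8$ at all of its points.
\end{definition}

\begin{proposition}[\textbf{Distribution of} $\Phi$]\label{prop:structure}
(i) We have $\curP\{\rho(\Phi)>\rho_0\}\leq e^{-n\rho_0/10}$.

\noindent(ii) If $\rho(\phi)\leq\rho_0$, then all but at most $64\rho_0$ of the fibers are clean. Either $\phi$ is constant on each clean fiber, or it equals one and the same signed endomorphism on all of them.

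\noindent(iii) Uniformly in the map $\phi_0:X\to X$,
\[
\curP\{\rho(\Phi)\leq\rho_0\text{ and }\Phi=\phi_0\text{ on some clean fiber}\}\leq\frac{e^{o(n)}}{2^n\hom(\Gamma,\Gamma)}\,.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basis}, $a_\bfj=\sigma^2\rho(\phi)+\sigma'^2\rho(\phi')$.

(i) Apply Corollary~\ref{cor:tail} with $a=\sigma^2\rho_0$. Since $s\leq1$, $\sigma^2\sim n/2$, and $2m\log N=o(n\rho_0)$, the bound follows.

(ii) At most $64\rho_0$ points satisfy $\Vert\phi-\overline\phi\Vert\geq1/8$. Lemma~\ref{lem:rigid} applies on each clean fiber. For two clean fibers, the integer vector $\phi(\bfx,\bfy)-\phi(\bfx,\bfy')$ is within $1/4$ of a vector that does not depend on $\bfx$. It is therefore itself independent of $\bfx$. If one of the two restrictions is not constant, then both are signed endomorphisms. They are then odd in $\bfx$, and their constant difference is zero.

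(iii) The probability that $\Phi=\phi$ is proportional to $e^{-\sigma^2\rho(\phi)/(2s^2)}$. This weight is at most $1$. It equals $1$ for each signed endomorphism, viewed as a map that ignores $\bfy$. Each $\phi$ thus has probability at most $1/(2^n\hom(\Gamma,\Gamma))$, and it remains to count the maps in the event.

Let $X\times\{\bfy^0\}$ be the clean fiber in question. Since $|X|>64\rho_0$, there is an $\bfx^0$ such that $\Vert\phi-\overline\phi\Vert<1/8$ on $\{\bfx^0\}\times Y$. There are $N$ choices for $(\bfx^0,\bfy^0)$.

As in the proof of Lemma~\ref{lem:rigid}, the map $\phi(\bfx^0,\cdot)$ preserves each relation $\bfy+\bfy^0=\bfy'+\bfy''$. If $\bfy$ differs from $\bfy^0$ in two or more of the $k$ factors, there is such a relation in which $\bfy'$ and $\bfy''$ differ from $\bfy^0$ in fewer factors. By induction, $\phi(\bfx^0,\cdot)$ is determined by its values at the points that differ from $\bfy^0$ in at most one factor. This leaves at most $N^{2k\Delta}$ choices.

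These choices and $\phi_0$ determine the integer-valued map
\[
\phi^*(\bfx,\bfy)=\phi(\bfx,\bfy^0)+\phi(\bfx^0,\bfy)-\phi(\bfx^0,\bfy^0)\,,
\]
which is everywhere within $3/8$ of $\overline\phi$. Wherever $\phi\neq\phi^*$, we have $\Vert\phi-\overline\phi\Vert\geq5/8$. This occurs at no more than $3\rho_0$ points, and listing these points with their values leaves at most $N^{6\rho_0}$ choices. The total is $N^{1+2k\Delta+6\rho_0}=e^{o(n)}$.
\end{proof}

\section{Construction of regular graphs that encode a coloring problem}
\label{sec:6}

We need a regular graph in which most endomorphisms, and not only some, solve a hard problem. Steps (i) and (ii) in the proof of Proposition~\ref{prop:graphs} follow the scheme of \cite{Cygan}, with a different gadget. Steps (iii) and (iv) supply the regularity and the counting. Multiplying the solutions until they dominate is an idea that goes back to \cite{JVV}.

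\begin{lemma}[\textbf{Grouping of the vertices}, Lemma~3 of \cite{Cygan}]\label{lem:group}
There are an integer $C_0$ and a polynomial-time algorithm with the following property. The input is a graph with $M$ vertices and maximum degree at most $4$, and a positive integer $r\leq\sqrt{M/(2C_0)}$. The algorithm partitions the vertices into at most $M/r$ independent sets, called buckets, with at most one edge between any two buckets. It also labels the buckets by $1,\ldots,C_0r$, in such a way that buckets at distance $1$ or $2$ in the quotient graph have different labels.
\end{lemma}

\begin{lemma}[\textbf{Completion to a regular graph}]\label{lem:reg}
Let $Q$ be a connected graph of maximum degree at most $\Delta$, partitioned into $\gamma$ nonempty independent classes. One can construct, in time polynomial in $|Q|$ and $\Delta$, a connected $\Delta$-regular graph $Q^+\supset Q$ with $|Q^+|\leq4(|Q|+\gamma\Delta)$ and the following properties.

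\noindent(a) Every triangle of $Q^+$ lies in one of at most two disjoint copies of $Q$.

\noindent(b) Let $\psi$ be a homomorphism from $Q$ to another graph. Suppose that, for each class, this graph has an edge whose two ends are adjacent to the whole image of the class. Then $\psi$ extends to $Q^+$.
\end{lemma}

\begin{proof}
Add $\Delta$ isolated vertices to each class. For an enlarged class, let $d\geq\Delta^2$ be the sum of $\Delta-\deg(u)$ over its vertices $u$, and create $g=\lceil d/\Delta\rceil\geq\Delta$ new vertices, called connectors. List the $d$ missing half-edges vertex by vertex, and attach them to the connectors in cyclic order. No multiple edge occurs, because $g\geq\Delta$. Since $g(\Delta-1)\leq(g-1)\Delta<d\leq g\Delta$, each connector has degree $\Delta-1$ or $\Delta$.

Take two copies of the resulting graph, and join each connector of degree $\Delta-1$ to its twin. Let $Q^+$ be the component that contains the first copy of $Q$. The bound on $|Q^+|$ holds because $g$ is at most the size of the enlarged class. The neighborhood of each added vertex is independent, which gives (a). For (b), use $\psi$ on both copies, and send the vertices added to a class to the image of one of its members. Send its connectors to one end of the given edge in the first copy, and to the other end in the second copy.
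\end{proof}

\begin{proposition}[\textbf{Graphs} $A$ \textbf{and} $B$]\label{prop:graphs}
Fix $0<\delta\leq1/2$. Let $A_0$ be a connected graph with maximum degree at most $4$ and $M$ vertices, $M$ being sufficiently large. One can construct in polynomial time two connected $\Delta$-regular graphs $A$ and $B$, each containing a clique on five vertices, such that, with $n=|A|+|B|$:

\noindent(a) $n=\Theta(M/\log M)$, $\Delta=n^{\delta+o(1)}$, and $|B|\leq n^{2/3}$;

\noindent(b) if $A_0$ is not $3$-colorable, then $\hom(A,B)=0$;

\noindent(c) if $A_0$ is $3$-colorable, then $\hom(A,B)\geq n^{\delta n/120}\hom(A,A)$.
\end{proposition}

\begin{proof}
(i) \textit{A homomorphism problem with lists.} Apply Lemma~\ref{lem:group} with $r=\lfloor\delta\log_3M/(22C_0)\rfloor$, and put $\Lambda=C_0r$. Let $A_1$ be the quotient graph, $n_1=|A_1|$, and $\chi(U)$ the label of bucket $U$. The graph $A_1$ is connected and has maximum degree at most $\Lambda$. Each bucket thus has at most $\Lambda$ elements, and $M/\Lambda\leq n_1\leq M/r$.

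The vertices of a graph $B_1$ are the pairs $(i,f)$, where $1\leq i\leq\Lambda$ and $f$ maps $\{1,\ldots,\Lambda\}$ into $\{1,2,3\}$. Their number is $h=\Lambda3^\Lambda$. Two pairs $(i,f)$ and $(i',f')$ are adjacent if $f(i')\neq f'(i)$. The list $\curL(U)$ consists of the pairs $(\chi(U),f)$ such that, for each $u\in U$, the function $f$ is constant on the labels of the buckets that contain a neighbor of $u$.

Given a homomorphism from $A_1$ to $B_1$ that respects the lists, these constants form a proper $3$-coloring of $A_0$. Conversely, a proper $3$-coloring prescribes these constants without conflict, because the edges leaving $U$ go to buckets with distinct labels. It therefore gives such a homomorphism.

(ii) \textit{Removal of the lists.} Put $\omega=h+4$ and $L=(h+3)\omega+1$. Let $T$ be the graph on the integers modulo $L$ in which distinct vertices are adjacent when their cyclic distance is less than $\omega$.

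Any $\omega$ consecutive vertices form a clique. An $\omega$-coloring of $T$ would thus have period $\omega$, and would give the same color to the adjacent vertices $0$ and $L-1$. So $T$ is not $\omega$-colorable. On the other hand, the residues modulo $\omega$ properly color the vertices $1,\ldots,L-1$. By rotation, no endomorphism of $T$ can miss a vertex, and every endomorphism is an automorphism. Two adjacent vertices at cyclic distance $i$ have $2\omega-3-i$ common neighbors, so that every automorphism is a symmetry of the cycle.

Call $0,1,3,2\omega$ the anchors. Number the vertices of $B_1$ by $a=1,\ldots,h$, and call $(a+2)\omega$ the marker of $a$. The only edges among the anchors and the markers are those of the triangle $\{0,1,3\}$. The graph $B_2$ is the union of $B_1$ and $T$, in which each vertex $a$ of $B_1$ is joined to the anchors and to all the markers except its own.

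To form $A_2$, split the vertices of $A_1$ into $\lceil n_1/L\rceil$ nonempty blocks of size at most $L$, and add one copy of $T$ for each block. Join each bucket $U$, in the copy of its block, to the anchors and to the markers of the vertices outside $\curL(U)$. Then $A_2$ and $B_2$ are connected, $|A_2|\leq2n_1+L$, $|B_2|\leq2L$, and $A_2$ has maximum degree at most $2L$.

A homomorphism that respects the lists extends to a homomorphism from $A_2$ to $B_2$, by the identity on each copy of $T$. Conversely, let $\psi$ be a homomorphism from $A_2$ to $B_2$. A clique of $B_2$ that meets $B_1$ has at most $h+3<\omega$ vertices. Hence $\psi$ maps each copy of $T$ into $T$, by a symmetry of the cycle. The vertices $\psi(0)$ and $\psi(2\omega)$ have no common neighbor in $T$, so that the buckets of the block are sent into $B_1$. The triangle $\{0,1,3\}$ is then sent to a triangle of anchors and markers, that is, to itself. Its sides have different lengths, so the symmetry is the identity. The markers now force $\psi(U)\in\curL(U)$. Thus $\hom(A_2,B_2)>0$ if and only if $A_0$ is $3$-colorable.

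(iii) \textit{Regularization.} Put $\Delta=(2L)^{11}$, so that $\Delta=3^{22\Lambda(1+o(1))}=M^{\delta+o(1)}$. Let $A=A_2^+$, the classes being the sets of buckets with a given label and the sets of copies of a given vertex of $T$.

Let $B_3$ be obtained from $B_2$ by replacing each vertex by an independent class of $\Delta/(2L)$ vertices, and each edge by a complete bipartite graph. Its maximum degree is at most $\Delta$. Let $B=B_3^+$. Lemma~\ref{lem:reg} gives
\[
n_1\leq|A|\leq4\{2n_1+L+(\Lambda+L)\Delta\}\leq9n_1\,,\qquad|B|\leq12L\Delta\leq M^{6/11+o(1)}.
\]
This proves (a), and also $n\leq10n_1$. Both graphs contain $T$, and hence a clique on five vertices.

Every vertex of $B_2$ lies in a triangle. By Lemma~\ref{lem:reg}(b), the projection of $B_3$ onto $B_2$ extends to $B$. A homomorphism from $A$ to $B$ therefore yields one from $A_2$ to $B_2$, which proves (b).

(iv) \textit{Counting.} Let $A_0$ be $3$-colorable. The homomorphism from $A_2$ to $B_2$ of step (ii) extends to $A$ by Lemma~\ref{lem:reg}(b). One uses the edge $\{0,1\}$ for the classes of buckets, and the edge $\{i+1,i+2\}$ for the copies of vertex $i$ of $T$. Lifting each vertex independently to $B_3$ gives
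\[
\hom(A,B)\geq(\Delta/(2L))^{|A|}.
\]

The $n_1$ edges that join each bucket to its anchor $0$ form a forest, and each of them lies in a triangle. Extend this forest to a spanning tree of $A$, and reveal an endomorphism of $A$ along the tree. There are $|A|$ choices at the root and at most $\Delta$ choices along each edge. Along an edge of the forest there are at most $2L$ choices, because its image lies in a triangle, and hence in a copy of $A_2$ by Lemma~\ref{lem:reg}(a). Thus $\hom(A,A)\leq|A|\,\Delta^{|A|}(2L/\Delta)^{n_1}$, and
\[
\frac{\hom(A,A)}{\hom(A,B)}\leq|A|\,(2L)^{|A|-10n_1}\leq9n_1\,(2L)^{-n_1}.
\]
Since $2L=n^{\delta/11+o(1)}$ and $n_1\geq n/10$, this proves (c).
\end{proof}

\section{Lower bound on the cost of any generator}
\label{sec:7}

\begin{hypothesis}[\textbf{Randomized Exponential Time Hypothesis} \cite{IPZ}]\label{hyp:eth}
There is a constant $q_0>0$ such that no randomized algorithm, with error probability at most $1/3$, decides the satisfiability of the $3$-CNF formulas with $M$ variables in time $O(e^{q_0M})$.
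\end{hypothesis}

The same statement then holds, with another constant $q>0$, for the $3$-colorability of the graphs with $M$ vertices and maximum degree at most $4$. This is Lemma~1 of \cite{Cygan}, whose underlying reductions are deterministic and so apply to randomized algorithms. The graphs may be assumed to be connected.

\begin{definition}[\textbf{Error of a generator and learned variances}]
A generator is a randomized algorithm that has access to $[\eta_d]$ and $[G_m]$ to any required precision and returns a $(\nu\times N)$ matrix. Its error is the total-variation distance between its output and $[\bfH_m^N]$, after the entries of both have been rounded to the nearest integers. The learned variances $v_1,\ldots,v_\nu$ are the variances of the components of a uniformly chosen column of $[\bfH_m^N]$.
\end{definition}

Rounding can only decrease the error, and it makes the error meaningful for an output with finitely many digits.

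\begin{theorem}[\textbf{Lower bound on the cost}]\label{th:lower}
Let $0<\alpha<1$. There is an infinite family $\curF_\alpha$ of normalized and separated datasets, with $m=\nu+1=N^{\alpha+o(1)}$, to which Proposition~\ref{prop:basis} applies and which has the following property. For each dataset, let $\eDM$ be any value that satisfies equation~\eqref{eq:gap}. Under Hypothesis~\ref{hyp:eth}, there is $c=c(\alpha)>0$ such that no randomized algorithm running in time $O(N^{cm})$ performs either of the following tasks on all of $\curF_\alpha$:

\noindent(a) generating $[\bfH_m^N]$ with error at most $1-N^{-cm}$;

\noindent(b) computing all of $v_1,\ldots,v_\nu$ within a factor $m^c$, with probability at least $2/3$.
\end{theorem}

\begin{proof}
(i) \textit{The family.} Choose $k\geq1$ such that $\delta=(1/\alpha-1)/(k+1)\leq1/2$. For each $A_0$ as in Proposition~\ref{prop:graphs}, let $\Gamma$ be the disjoint union of $A$ and $B$. The family $\curF_\alpha$ consists of the root datasets of these graphs. We have $m\sim n$ and $N=n^{1/\alpha+o(1)}$. Hence, for a constant $C_1$,
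\begin{equation}\label{eq:size}
m\log N\leq(2/\alpha)\,n\log n\leq C_1M\,.
\end{equation}
By Definition~\ref{def:root} and equation~\eqref{eq:G}, the matrices $[\eta_d]$ and $[G_m]$ can be computed from $A_0$ in time polynomial in $M$ and in the number of digits.

(ii) \textit{The typical map $\Phi$.} Let $\Omega$ be the event that $\rho(\Phi)\leq\rho_0$ and that $\Phi$ equals, on all the clean fibers, a signed endomorphism whose homomorphism sends $A$ into $B$. Clean fibers exist when $\rho(\Phi)\leq\rho_0$, because $|Y|>64\rho_0$.

Suppose that $A_0$ is $3$-colorable. Since $A$ is connected, every endomorphism of $\Gamma$ sends it into $A$ or into $B$. There are $2^n\hom(A,A)\hom(B,\Gamma)$ signed endomorphisms of the first kind, and $|X|\leq2^n$ constant maps. Moreover, $\hom(\Gamma,\Gamma)\geq\hom(A,B)\hom(B,\Gamma)$. Propositions~\ref{prop:structure} and~\ref{prop:graphs}(c) give
\begin{equation}\label{eq:omega}
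1-\curP(\Omega)\leq e^{-n\rho_0/10}+2e^{o(n)}\,\frac{\hom(A,A)}{\hom(A,B)}\leq n^{-\delta n/125}.
\end{equation}

(iii) \textit{Decoding a realization.} Given a rounded matrix, multiply its first $n$ rows by $s/(\widehat s\sigma)$ and round them again. This gives an integer-valued map on $X\times Y$. Accept if, on some fiber, this map is a signed endomorphism that sends $A$ into $B$. The test takes polynomial time. By Proposition~\ref{prop:graphs}(b), it never accepts when $A_0$ is not $3$-colorable.

Apply the test to $[\bfH_m^N]$. By equation~\eqref{eq:rep}, the matrix obtained before the second rounding is the sum of three terms: the values of $\overline\Phi$, the first $n$ rows of $(s/\sigma)[\bfXi][G_m]$, and a rounding error whose entries are at most $1/\sigma$ in absolute value. By equation~\eqref{eq:G}, each entry of the Gaussian term has variance $s^2m/(\sigma^2N)\leq3/N$. These entries all lie in $[-1/4,1/4]$, except with probability at most $2nNe^{-N/96}$. Since $1/8+1/4+1/\sigma<1/2$, the second rounding then recovers $\Phi$ on every clean fiber. With equation~\eqref{eq:omega} and $N\geq n^{1+\delta}$, it follows that the test rejects with probability at most $n^{-\delta n/130}$ when $A_0$ is $3$-colorable.

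(iv) \textit{Proof of (a).} Take $c=\min\{\alpha\delta/300,\,q/(3C_1)\}$. Equation~\eqref{eq:size} gives $N^{-cm}\geq n^{-\delta n/150}\geq2n^{-\delta n/130}$. If $A_0$ is $3$-colorable, the output of a generator as in (a) is thus accepted with probability at least $N^{-cm}/2$. Running the generator $\lceil4N^{cm}\rceil$ times decides $3$-colorability with error probability at most $e^{-2}$. The total time is $N^{2cm+O(1)}=O(e^{qM})$, which contradicts Hypothesis~\ref{hyp:eth}.

(v) \textit{Proof of (b).} The dataset is symmetric about the origin, so that $[\bfH_m^N]$ is centered. Let $[\Phi_B]$ be the $(|B|\times N)$ matrix of the coordinates of $\Phi$ indexed by the vertices of $B$. Equation~\eqref{eq:rep} gives
\[
V:=\sum_{u\in B}v_u=\frac{\widehat s^2\sigma^2}{s^2N}\,E\{\Vert[\Phi_B]\,[G_m]\Vert^2\}+\widehat s^2\,|B|\,\frac mN\,.
\]
Let $f_B$ be the fraction of the points of $X\times Y$ whose image under $\Phi$ is supported in $B$. Then
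\[
2Nf_B-\rho(\Phi)\leq\Vert[\Phi_B]\,[G_m]\Vert^2\leq2Nf_B\,.
\]

If $A_0$ is $3$-colorable, then on $\Omega$ we have $f_B\geq(1-64\rho_0/|Y|)\,|A|/n=1-o(1)$. Equation~\eqref{eq:omega} then gives $V\geq n/3$.

If $A_0$ is not $3$-colorable, every endomorphism of $\Gamma$ sends $A$ into $A$. By Proposition~\ref{prop:structure}, except with probability $e^{-n\rho_0/10}+e^{o(n)}2^{-n}\leq e^{-n/2}$, the map $\Phi$ is a signed endomorphism on all but $64\rho_0$ fibers. Hence
\[
E\{f_B\}\leq n^{-1/3}+64\rho_0/|Y|+e^{-n/2}=o(n^{-\delta/2})\,,
\]
and $V\leq n^{1-\delta/2}$.

Since $c<\delta/4$, estimates within a factor $m^c$ distinguish the two cases. This again contradicts Hypothesis~\ref{hyp:eth}.
\end{proof}

\begin{corollary}[\textbf{Order of the optimal exponent}]\label{cor:final}
Let the required error be $1/2$.

\noindent(i) Under Hypothesis~\ref{hyp:eth}, the optimal worst-case cost of a generator on $\curF_\alpha$ is $N^{\Theta(m)}$, for each $0<\alpha<1$.

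\noindent(ii) Under Hypothesis~\ref{hyp:eth}, there is no $\alpha<1$ for which a generator runs in time $O(\exp(N^\alpha))$ on all the datasets and parameters that satisfy equation~\eqref{eq:gap}.

\noindent(iii) If $\mathrm{NP}\neq\mathrm{RP}$, no generator runs in polynomial time on $\curF_\alpha$.
\end{corollary}

\begin{proof}
(i) Combine Theorems~\ref{th:upper} and~\ref{th:lower}, recalling that $\zeta\leq1/N$. The first theorem counts operations on real numbers, and the second one counts bit operations. On $\curF_\alpha$, the matrix $[G_m]$ is rational, so that Lemma~\ref{lem:tri} can be carried out exactly. With $N^{O(1)}$ digits, each of the $N^{O(m)}$ random choices, and the final rounding, can be made with a probability of error at most $2^{-N^2}$. The two costs thus differ by a factor $N^{O(1)}$.

(ii) Apply Theorem~\ref{th:lower} with an exponent strictly between $\max(\alpha,0)$ and $1$.

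(iii) The construction and the test take polynomial time, and the test has one-sided error. A polynomial-time generator would therefore place in $\mathrm{RP}$ the $3$-colorability of graphs of maximum degree $4$, which is $\mathrm{NP}$-complete.
\end{proof}

\begin{remark}[\textbf{Consequence for the reduced-order ISDE}]
Theorem~\ref{th:lower} applies to every implementation of the ISDE of \cite{SG20} whose initialization and steps have polynomial cost. Under Hypothesis~\ref{hyp:eth}, such an implementation needs at least $N^{cm-O(1)}$ steps to reach error $1/2$ on infinitely many datasets of $\curF_\alpha$. This holds for every efficiently computable choice of the dissipation parameter, the integration scheme, and the initial condition. It also holds if tempering is added.
\end{remark}

\section{Conclusions}
\label{sec:8}

The $N^N$ terms of the Gaussian representation do not have to be enumerated. The exponent can be reduced to $m\log(eN/m)+O(1)$ for every dataset, and to $2m+O(1)$ for separated datasets. Under the randomized Exponential Time Hypothesis, and when $m=\nu+1$ is a fixed power of $N$ smaller than one, only the constant factor in the latter exponent can be improved in the worst case. The difficulty occurs for datasets that have the spectral plateau and gap sought by the PLoM, and that are represented exactly by the reduced basis.

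The lower bound concerns the probability measure defined in \cite{SG20}. It does not assess the usefulness of short trajectories of the ISDE on a particular dataset. Two questions are left open. The first is the optimal cost when $\nu$ is fixed or grows more slowly than every power of $N$. The second is whether the factor $\log(eN/m)$ is needed for datasets in which $\zeta$ is unbounded.

\end{document}
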